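# A Single-Letter Inner Region Beyond Han–Kobayashi for the Two-User Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish a single-letter inner region for two-user discrete memoryless interference channels with a common message. It is achievable without rate splitting. It contains the Han–Kobayashi and Jiang–Xin–Garg regions for every channel and is strictly larger for some. For an explicit class of channels over finite fields of square order, it yields the exact sum capacity, which the $k$-letter Han–Kobayashi region misses for every $k$. The construction uses two rounds of hashing that are compatible with multiplication. We also show that the additional zero-rate auxiliary variables proposed by Muramatsu do not enlarge the known regions.

## I. Introduction

The standard inner region for the two-user interference channel is due to Han and Kobayashi [7]. Chong, Motani, Garg, and El Gamal [3] simplified it, and Jiang, Xin, and Garg [8] extended it to a common message. Muramatsu [11] proved that codes built from constrained-random-number generators achieve both regions without rate splitting. He also proposed a region with nine auxiliary variables and asked whether it is larger.

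Nair, Xia, and Yazdanpanah [13] showed that the two-letter Han–Kobayashi region can exceed the one-letter region. A new region should therefore be compared with all the $k$-letter regions. Their limit is the capacity region, which also has information-spectrum descriptions [12]. Salek and Smith [15] recently expressed the corresponding limit for broadcast channels through one channel use and stationary auxiliary states of unbounded size, and sketched an extension to interference channels. These descriptions do not evaluate the limit. Algebraic codes are known to improve single-letter regions for three users [14], but we know of no such improvement for two.

This paper makes three contributions.

- We give a single-letter region $\mathcal R_\times$ that is achievable without rate splitting and contains the regions of [7] and [8]. See Section IV.
- We determine the sum capacity of a class of channels over $\mathbb F_q$, where $q$ is a square and the noise satisfies one entropy inequality. The region $\mathcal R_\times$ attains it with the input symbols as the only auxiliary variables. Under a nondegeneracy condition, no $k$-letter Han–Kobayashi region does. In an example with $q\ge49$, the sum capacity is $\frac32\log q$ and the Han–Kobayashi sum rate is at most $\frac43\log q$. See Section V.
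- We show that the four additional zero-rate variables of [11] give no gain, even if the private messages are split into common and private parts. This answers the second question of [11], and the third for this kind of splitting. See Theorem 2.

Several ingredients come from earlier work. Channel codes are obtained by conditioning on hash values as in [10], [11], [18]. Hashing a function of separately held sequences goes back to Körner and Marton [9]. The multiplicative structure of algebraic-geometry codes was exploited in [4], [2], and averaging their weight spectra over divisor classes is due to Vlăduţ [17]. Our second round of hashing adapts the identity behind Beaver's multiplication protocol [1]. Our converse follows the pattern of El Gamal and Costa [5].

## II. Definitions and Notations

All alphabets are finite, and logarithms have base two. We write $Z_{\mathcal T}\equiv\{Z_s\}_{s\in\mathcal T}$, $1'\equiv2$, and $2'\equiv1$. The componentwise product in $\mathbb F_q^n$ is denoted by $*$. Throughout, $q$ is the square of a prime power and
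$$\gamma\equiv\frac1{\sqrt q-1}.$$

The channel $\mu_{Y_1Y_2|X_1X_2}$ is memoryless. Messages $M_0,M_1,M_2$ are independent and uniform, with rates $R_0,R_1,R_2$. Encoder $i$ knows $(M_0,M_i)$, and Decoder $i$ estimates this pair. The *capacity region* is the closure of the set of rate triples attainable with vanishing average error probability. A subset of it is called *achievable*. The *sum capacity* is the largest $R_1+R_2$ when there is no common message.

For a region $\mathcal R$ defined for every channel, the *$k$-letter region* $\mathcal R^{(k)}$ is obtained by evaluating $\mathcal R$ for $k$ uses of the channel and dividing by $k$.

## III. Jiang–Xin–Garg and Muramatsu Regions

Let $(U_1,X_1)$ and $(U_2,X_2)$ be conditionally independent given $U_0$. Consider non-negative rates satisfying, for $i\in\{1,2\}$,
$$R_{ii}\le I(X_i;Y_i|U_0,U_1,U_2),\tag{1}$$
$$R_{i0}+R_{ii}\le I(X_i;Y_i|U_0,U_{i'}),\tag{2}$$
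$$R_{ii}+R_{i'0}\le I(X_i,U_{i'};Y_i|U_0,U_i),\tag{3}$$
$$R_{i0}+R_{ii}+R_{i'0}\le I(X_i,U_{i'};Y_i|U_0),\tag{4}$$
$$R_{00}+R_{i0}+R_{ii}+R_{i'0}\le I(U_0,X_i,U_{i'};Y_i).\tag{5}$$
The region $\mathcal R_{\rm JXG}$ is the closed convex hull of the resulting triples $(R_{00},R_{10}+R_{11},R_{20}+R_{22})$. It is achievable, and its section at $R_0=0$ is the Han–Kobayashi region [8].

Muramatsu [11] uses the index sets
$$\overline{\mathcal S}_0\equiv\{00,01,02\},\quad\overline{\mathcal S}_i\equiv\{i0,ii,ii'\},\quad\overline{\mathcal D}_j\equiv\{00,0j,10,20,jj,j'j\}.$$
The pairs $(Z_{\overline{\mathcal S}_i},X_i)$, $i\in\{1,2\}$, are conditionally independent given $Z_{\overline{\mathcal S}_0}$. Non-negative numbers $R_s,r_s$ must satisfy
$$\sum_{s\in\mathcal T}[R_s+r_s]\le H(Z_{\mathcal T})\quad\text{for }\mathcal T\subset\overline{\mathcal S}_0,\tag{6}$$
$$\sum_{s\in\mathcal T}[R_s+r_s]\le H(Z_{\mathcal T}|Z_{\overline{\mathcal S}_0})\quad\text{for }\mathcal T\subset\overline{\mathcal S}_i,\tag{7}$$
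$$\sum_{s\in\mathcal T}r_s\ge H(Z_{\mathcal T}|Y_j,Z_{\overline{\mathcal D}_j\setminus\mathcal T})\quad\text{for }\mathcal T\subset\overline{\mathcal D}_j.\tag{8}$$
Taking closed convex hulls over all distributions gives three regions.

- $\mathcal R_{\rm CRNG}$ consists of the quintuples obtained by deleting the indices $01,02,12,21$.
- $\overline{\mathcal R}^0_{\rm CRNG}$ consists of the quintuples obtained by keeping these indices and setting their $R_s$ to zero.
- $\overline{\mathcal R}^{00}_{\rm CRNG}$ consists of the triples obtained by also setting $R_{10}=R_{20}=0$.

Theorems 1 and 3 of [11] state that his codes achieve $\mathcal R_{\rm JXG}$ without rate splitting. Theorem 6 of [11] gives $\mathcal R_{\rm CRNG}\subset\overline{\mathcal R}^0_{\rm CRNG}$ and $\mathcal R_{\rm JXG}\subset\overline{\mathcal R}^{00}_{\rm CRNG}$.

## IV. Inner Region Achievable with Multiplicative Hashing

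A *configuration* consists of the following data.

**Variables.** Let $\mathcal S$ be the disjoint union of $\{0\}$ and two finite, totally ordered sets $\mathcal S_1,\mathcal S_2$. Choose a distribution
$$\mu(z_{\mathcal S},x_1,x_2)=\mu(z_0)\prod_{i\in\{1,2\}}\mu(z_{\mathcal S_i},x_i|z_0).\tag{9}$$
For $s\in\mathcal S_i$, let $Z_{<s}$ consist of $Z_0$ and all $Z_t$ with $t\in\mathcal S_i$ and $t<s$.

**Gates.** A *gate* is a triple $(a,b,w)$ with $a\in\mathcal S_{i'}$, $b,w\in\mathcal S_i$, and $b<w$ for some $i$, such that $Z_a,Z_b,Z_w$ take values in $\mathbb F_q$. Choose $q$ and a possibly empty family of pairwise disjoint gates.

**Decoding sets.** For each $j\in\{1,2\}$, choose $\mathcal D_j$ with $\{0\}\cup\mathcal S_j\subset\mathcal D_j\subset\mathcal S$. For each gate with $w\in\mathcal D_j$, choose a *key* $\kappa_j(w)\in\{a,b\}\cap\mathcal D_j$. Other indices have no key. For $s\in\mathcal D_j$, put
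$$V_{j,s}\equiv\begin{cases}Z_w+Z_aZ_b&\text{if $s=w$ for a gate with $\kappa_j(w)=a$,}\\ Z_s&\text{otherwise.}\end{cases}$$
Let $\mathcal E_j$ consist of $0$, the members of $\mathcal S_j$, and their keys. Then $V_{j,\mathcal E_j}$ determines $(Z_0,Z_{\mathcal S_j})$.

Let $\mathcal R_\times$ be the closed convex hull of the non-negative triples $(R_0,R_1,R_2)$ for which there are a configuration and non-negative $\{r_s\}_{s\in\mathcal S}$ satisfying
$$R_0+r_0\le H(Z_0),\tag{10}$$
$$R_i+\sum_{s\in\mathcal S_i}r_s\le H(Z_{\mathcal S_i}|Z_0)\quad\text{for }i\in\{1,2\},\tag{11}$$
$$r_s\le H(Z_s|Z_{<s})\quad\text{for }s\ne0,\tag{12}$$
$$r_w\le r_a+r_b-(1+\gamma)\log q\quad\text{for every gate},\tag{13}$$
together with the following condition.

**(D)** For each $j$, every $\mathcal T\subset\mathcal D_j$ that meets $\mathcal E_j$ has a nonempty subset $\mathcal T'$ such that no member of $\mathcal T'$ has its key in $\mathcal T$, and
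$$\sum_{s\in\mathcal T'}r_s\ge H(V_{j,\mathcal T'}|Y_j,V_{j,\mathcal D_j\setminus\mathcal T}).\tag{14}$$

A gate lets a decoder that knows $Z_a$ recover $Z_w+Z_aZ_b$ without recovering $Z_b$ or $Z_w$. This works even though the encoder holding $(Z_b,Z_w)$ does not know $Z_a$.

**Theorem 1.** For every two-user discrete memoryless interference channel with a common message, $\mathcal R_\times$ is achievable without rate splitting.

**Theorem 2.** For every such channel,
$$\overline{\mathcal R}^0_{\rm CRNG}=\mathcal R_{\rm CRNG}\qquad\text{and}\qquad\overline{\mathcal R}^{00}_{\rm CRNG}=\mathcal R_{\rm JXG}\subset\mathcal R_\times.$$
Moreover, $(R_{00},R_{10}+R_{11},R_{20}+R_{22})\in\mathcal R_{\rm JXG}$ for every point of $\overline{\mathcal R}^0_{\rm CRNG}$.

These theorems are proved in Sections VI and VII.

## V. Sum Capacity of a Class of Channels

Fix three memoryless point-to-point channels $A\to\widetilde A$, $B\to\widetilde B$, and $W\to\widetilde W$, with input alphabet $\mathbb F_q$ and independent noise. Let $\Gamma_A,\Gamma_B,\Gamma_W$ be their capacities. Define an interference channel with inputs $X_1=(A,L_1)$ and $X_2=(B,L_2)$ in $\mathbb F_q^2$ by
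$$W\equiv L_2+AB,\qquad Y_1\equiv(\widetilde A,\ L_1+W),\qquad Y_2\equiv(A,\widetilde B,\widetilde W).\tag{15}$$
Assume that, for uniform $W$ and some capacity-achieving distributions of $A$ and $B$,
$$H(W|\widetilde W)\le r^*\equiv H(A|\widetilde A)+H(B|\widetilde B)-(1+\gamma)\log q.\tag{16}$$
If uniform inputs achieve all three capacities, this reads $\Gamma_A+\Gamma_B+\gamma\log q\le\Gamma_W$.

**Theorem 3.** For the channel (15), the following statements hold.

1. Under (16), the sum capacity is $\Gamma\equiv\log q+\Gamma_A+\Gamma_B$. For every $r\in[H(W|\widetilde W),r^*]$,
$$(0,\ \Gamma_A+r,\ \Gamma_B+\log q-r)\in\mathcal R_\times.$$
2. Suppose that $\Gamma_A,\Gamma_B>0$ and that any two inputs of $W\to\widetilde W$ share a possible output. Then, for every $k$, the maximum of $R_1+R_2$ over $\mathcal R_{\rm JXG}^{(k)}$ is strictly smaller than $\Gamma$.
3. Let $q\ge49$, and let the three component channels be erasure channels with erasure probabilities $3/4$, $3/4$, and $1/3$, respectively. Then the sum capacity is $\frac32\log q$, while every point of $\mathcal R_{\rm JXG}^{(k)}$ satisfies
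$$R_1+R_2\le\left[\frac32-\frac1{2k\,3^k}\right]\log q.$$

The proof is in Section VIII. Together with Theorem 2, it gives the following.

**Corollary 4.** Under the assumptions of both parts 1 and 2, $\overline{\mathcal R}^{00}_{\rm CRNG}=\mathcal R_{\rm JXG}\subsetneq\mathcal R_\times$. Moreover, $\mathcal R_\times$ has a point with $R_0=0$ that lies outside $\mathcal R_{\rm JXG}^{(k)}$ for every $k$.

## VI. Proof of Theorem 1

Fix a configuration, rates satisfying (10)–(13) and (D), and $\varepsilon>0$. A *curve* is always smooth, projective, and geometrically irreducible. The following lemma is proved in the Appendix.

**Lemma 1.** Suppose that a curve of genus $g$ over $\mathbb F_q$ has at least $n+1$ rational points. Let $m_a,m_b,m_w$ be non-negative integers with $m_w\le m_a+m_b-n-g+1$, and put $\alpha\equiv(n+1)e^{2+3g/n}$. Then there are random linear subspaces $\Lambda_a,\Lambda_b,\Lambda_w\subset\mathbb F_q^n$ with the following properties.

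1. If $x\in\Lambda_a$ and $x'\in\Lambda_b$, then $x*x'\in\Lambda_w$.
2. For nonzero $x,x'$ and distinct $s,t\in\{a,b,w\}$,
$$\Pr(x\in\Lambda_s)\le\alpha q^{-m_s},\qquad\Pr(x\in\Lambda_s,\ x'\in\Lambda_t)\le\alpha^2q^{-m_s-m_t}.$$
3. For each $s$, $\Pr(\dim\Lambda_s<n-m_s)\le\alpha q^{-m_s}$.

Since $q$ is a square, there are curves with $n+1$ rational points, $n\to\infty$, and $g/n\to\gamma$ [6]. We let $n$ run through this sequence, so that $\alpha=O(n)$.

### A. Construction of Source Code

If $s$ belongs to no gate, let $f_s$ assign independent uniform strings of $\lceil n(r_s+\varepsilon)\rceil$ bits to the possible values of $Z_s^n$.

For the members of a gate, put $m_s\equiv\lceil n(r_s+\varepsilon)/\log q\rceil$. By (13), the limit of $(m_a+m_b-m_w)/n$ exceeds $1+\gamma$, so Lemma 1 applies for large $n$. Let $f_s$ be the quotient map $\mathbb F_q^n\to\mathbb F_q^n/\Lambda_s$.

Make these choices independently for different gates and remaining indices, and let $F\equiv f_{\mathcal S}$. If $\mathcal T'$ contains at most two members of each gate and $v_s\ne v'_s$ for all $s\in\mathcal T'$, then
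$$\Pr\big(f_s(v_s)=f_s(v'_s)\text{ for all }s\in\mathcal T'\big)\le\prod_{s\in\mathcal T'}\alpha\,2^{-n(r_s+\varepsilon)}.\tag{17}$$

Draw $(Z^n_{\mathcal S},X_1^n,X_2^n,Y_1^n,Y_2^n)$ i.i.d. from (9) and the channel, independently of $F$. Hash values are computed in two rounds.

In the first round, put $C_s\equiv f_s(Z_s^n)$ for every $s$ that is not the third member of a gate. For each gate, let $\bar z_a$ and $\bar z_b$ be the first elements of the cosets $C_a$ and $C_b$ in a fixed ordering of $\mathbb F_q^n$. In the second round, put
$$C_w\equiv f_w(Z_w^n+\bar z_a*Z_b^n).\tag{18}$$

By Lemma 1, $(Z_a^n-\bar z_a)*(Z_b^n-\bar z_b)\in\Lambda_w$. Linearity of $f_w$ therefore gives
$$f_w(Z_w^n+Z_a^n*Z_b^n)=C_w+f_w\big((Z_a^n-\bar z_a)*\bar z_b\big),\tag{19}$$
$$f_w(Z_w^n)=C_w-f_w(\bar z_a*Z_b^n).\tag{20}$$
Let $Q\equiv(F,C_{\mathcal S})$. For every $s\in\mathcal D_j$, the value $f_s(V^n_{j,s})$ can thus be computed from $Q$ and, if $s$ has a key, the sequence $V^n_{j,\kappa_j(s)}$.

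Write $\mathbf Z_0\equiv Z_0^n$ and $\mathbf Z_i\equiv Z^n_{\mathcal S_i}$. The next two lemmas are proved in Sections VI-C and VI-D.

**Lemma 2.** For $j\in\{1,2\}$, $H(\mathbf Z_0,\mathbf Z_j|Y_j^n,Q)=o(n)$.

**Lemma 3.** For large $n$ and $i\in\{1,2\}$,
$$H(\mathbf Z_0|Q)\ge n[R_0-3|\mathcal S|\varepsilon],\qquad H(\mathbf Z_i|\mathbf Z_0,Q)\ge n[R_i-3|\mathcal S|\varepsilon].$$

### B. Construction of Channel Code

Fix one of the finitely many values $\theta$ of $Q$ that have positive probability. Every $\bar z_a$ is then fixed, so (18) constrains the variables of only one encoder. Hence the conditional distribution of $(Z^n_{\mathcal S},X_1^n,X_2^n)$ is proportional to
$$\mu(\mathbf z_0)\chi_0(\mathbf z_0)\prod_{i\in\{1,2\}}\mu(\mathbf z_i,x_i^n|\mathbf z_0)\chi_i(\mathbf z_i),\tag{21}$$
where $\chi_0,\chi_1,\chi_2$ are indicator functions depending on $\theta$. In particular, $(\mathbf Z_1,X_1^n)$ and $(\mathbf Z_2,X_2^n)$ are conditionally independent given $(\mathbf Z_0,Q)$. The outputs still follow the channel law.

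Use (21) as an input distribution for $n$ uses of the channel, with $U_0=\mathbf Z_0$ and constant $U_1,U_2$. Inequalities (1)–(5) hold for
$$R_{00}=\min_jI(\mathbf Z_0;Y_j^n|Q=\theta),\qquad R_{i0}=0,\qquad R_{ii}=I(X_i^n;Y_i^n|\mathbf Z_0,Q=\theta).$$
These rates per $n$ uses are achieved, without rate splitting, by the codes of [11]. Put
$$\xi(\theta)\equiv\sum_jH(\mathbf Z_0,\mathbf Z_j|Y_j^n,Q=\theta).$$
Data processing gives $R_{ii}\ge I(\mathbf Z_i;Y_i^n|\mathbf Z_0,Q=\theta)$. Consequently,
$$R_{00}\ge H(\mathbf Z_0|Q=\theta)-\xi(\theta),\qquad R_{ii}\ge H(\mathbf Z_i|\mathbf Z_0,Q=\theta)-\xi(\theta).$$

Average over $\theta$ by time sharing and divide by $n$. By Lemmas 2 and 3, we obtain an achievable triple whose coordinates are at least $R_i-3|\mathcal S|\varepsilon-o(1)$ for $i\in\{0,1,2\}$. Let $n\to\infty$ and then $\varepsilon\to0$. Since the capacity region is closed and convex, the theorem follows. ∎

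### C. Proof of Lemma 2

We omit the subscript $j$. Call a collection of sequences $v_{\mathcal D}$ *typical* if it has positive probability given $Y^n$ and
$$\mu(v_{\mathcal A}|Y^n,v_{\mathcal B})\ge2^{-n[H(V_{\mathcal A}|Y,V_{\mathcal B})+\varepsilon/2]}$$
for all disjoint $\mathcal A,\mathcal B\subset\mathcal D$. Call it *consistent* if every $f_s(v_s)$ has the value prescribed in Section VI-A, where the key sequence in (19) or (20) is taken from $v_{\mathcal D}$.

The decoder chooses a typical, consistent collection and outputs $v_{\mathcal E}$. The true collection $V_{\mathcal D}^n$ is always consistent, and it is typical with probability tending to one.

Suppose that a typical, consistent collection differs from the true one exactly on a set $\mathcal T$ meeting $\mathcal E$. Choose $\mathcal T'$ as in (D). The keys of its members are outside $\mathcal T$, so their sequences are correct. Therefore
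$$v_s\ne V_s^n\quad\text{and}\quad f_s(v_s)=f_s(V_s^n)\qquad\text{for all }s\in\mathcal T'.$$
For the same reason, $\mathcal T'$ contains at most two members of each gate.

Given $(V^n_{\mathcal D},Y^n)$, typicality confines $v_{\mathcal T'}$ to a set that does not depend on $F$ and has size at most
$$2^{n[H(V_{\mathcal T'}|Y,V_{\mathcal D\setminus\mathcal T})+\varepsilon/2]}.$$
Since $F$ is independent of $(V^n_{\mathcal D},Y^n)$, (14) and (17) bound the probability of this event by $\alpha^{|\mathcal S|}2^{-n\varepsilon/2}$, which tends to zero.

There are finitely many sets $\mathcal T$, so $V^n_{\mathcal E}$ is recovered with vanishing error probability. It determines $(\mathbf Z_0,\mathbf Z_j)$, and Fano's inequality completes the proof. ∎

### D. Proof of Lemma 3

For a member $s$ of a gate, Lemma 1 gives $E[n-\dim\Lambda_s]\le m_s+n\alpha q^{-m_s}$. Thus, for every $s\in\mathcal S$ and large $n$,
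$$H(C_s|F)\le n[r_s+2\varepsilon].\tag{22}$$

For $s\ne0$, put $\lambda\equiv H(Z_s|Z_{<s})-r_s$, which is non-negative by (12). Append to $f_s$ an independent random binning with $\lceil n\lambda\rceil$ bits. The combined map has collision probability at most $\alpha2^{-n[H(Z_s|Z_{<s})+\varepsilon]}$. The typicality argument above therefore recovers $Z_s^n$ from the two hash values and $Z^n_{<s}$. By Fano's inequality, for large $n$,
$$H(f_s(Z_s^n)|Z^n_{<s},F)\ge nH(Z_s|Z_{<s})-n\lambda-o(n)\ge n[r_s-\varepsilon].\tag{23}$$

Let $h_i\equiv H(C_{\mathcal S_i}|\mathbf Z_0,\mathbf Z_{i'},F)$. For $s\in\mathcal S_i$, the variables $(Z^n_{<s},\mathbf Z_{i'},F)$ determine all $C_t$ with $t\in\mathcal S_i$ and $t<s$. If $s=w$, they also determine the shift $f_w(\bar z_a*Z_b^n)$ in (18), because $b<w$. The chain rule and (9) give
$$h_i\ge\sum_{s\in\mathcal S_i}H(f_s(Z_s^n)|Z^n_{<s},F).$$
Together with (22) and (23), this yields
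$$n\sum_{s\in\mathcal S_i}[r_s-\varepsilon]\le h_i\le n\sum_{s\in\mathcal S_i}[r_s+2\varepsilon].\tag{24}$$

Both $C_0$ and $C_{\mathcal S_{i'}}$ are functions of $(\mathbf Z_0,\mathbf Z_{i'},F,C_{\mathcal S_i})$. Using the conditional independence in (21), we obtain
$$H(\mathbf Z_i|\mathbf Z_0,Q)=H(\mathbf Z_i|\mathbf Z_0,\mathbf Z_{i'},F,C_{\mathcal S_i})=nH(Z_{\mathcal S_i}|Z_0)-h_i$$
and
$$H(\mathbf Z_0|Q)=H(Z^n_{\mathcal S}|Q)-\sum_{i=1}^2H(\mathbf Z_i|\mathbf Z_0,Q)=nH(Z_0)-H(C_{\mathcal S}|F)+h_1+h_2.$$
The lemma follows from (10), (11), (22), and (24). ∎

## VII. Proof of Theorem 2

We use one inequality in addition to (1)–(5):
$$R_{i'0}\le I(U_{i'};Y_i|U_0,X_i).\tag{25}$$

### A. Removing the Additional Variables

Take a solution of (6)–(8) with $R_{01}=R_{02}=R_{12}=R_{21}=0$. Put
$$U_0\equiv Z_{\overline{\mathcal S}_0},\quad U_i\equiv(Z_{i0},Z_{ii'}),\quad R_i\equiv R_{i0}+R_{ii},\quad t_i\equiv H(U_i|U_0)-r_{i0}-r_{ii'}.$$
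By (7), $t_i\ge R_{i0}$. Define
$$R'_{00}\equiv R_{00},\qquad R'_{i0}\equiv\min\{t_i,R_i\}\ge R_{i0},\qquad R'_{ii}\equiv R_i-R'_{i0}.$$
We show that the primed rates satisfy (1)–(5) and (25). By symmetry, it suffices to treat $i=1$. From (6) and (7),
$$\begin{aligned}
R_{00}&\le H(Z_{00},Z_{01})-r_{00}-r_{01},\\
R_1&\le H(Z_{10},Z_{11}|U_0)-r_{10}-r_{11},\\
R_1-t_1&\le H(Z_{11}|U_0,U_1)-r_{11}.
\end{aligned}$$
Combine these with the definition of $t_2$ and with (8) for the sets shown below. Conditional independence, and the fact that conditioning reduces entropy, give
$$\begin{array}{ll}
\{11\}:&R_1-t_1\le I(Z_{11};Y_1|U_0,U_1,U_2),\\
\{10,11\}:&R_1\le I(Z_{10},Z_{11};Y_1|U_0,U_2),\\
\{11,20,21\}:&R_1-t_1+t_2\le I(Z_{11},U_2;Y_1|U_0,U_1),\\
\{10,11,20,21\}:&R_1+t_2\le I(Z_{10},Z_{11},U_2;Y_1|U_0),\\
\overline{\mathcal D}_1:&R_{00}+R_1+t_2\le I(Z_{\overline{\mathcal D}_1};Y_1),\\
\{20,21\}:&t_2\le I(U_2;Y_1,Z_{10},Z_{11}|U_0).
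\end{array}$$
Given $(U_0,X_1)$, the variables $Z_{\overline{\mathcal S}_1}$ are independent of $(U_2,Y_1)$. Hence the six right sides are at most those of (1)–(5) and (25), in that order.

If $t_1\le R_1$, the claim follows from $R'_{20}\le t_2$. If $t_1>R_1$, only (1) and (3) remain to be checked, and $R'_{11}=0$. Then (1) is trivial, and (3) follows from (25) because
$$I(U_2;Y_1|U_0,X_1)\le I(X_1,U_2;Y_1|U_0,U_1).$$

This proves the last assertion of the theorem, and hence $\overline{\mathcal R}^{00}_{\rm CRNG}\subset\mathcal R_{\rm JXG}$.

### B. Nested Variables

Take any rates $R'_s$ satisfying (1)–(5). Let the variables $K_s$ be independent of each other and of everything else, with $H(K_s)\ge R'_s$. Such padding also appears in [11]. Define new variables and rates by
$$\begin{aligned}
Z_{00}&\equiv(U_0,K_{00}),&r_{00}&\equiv H(Z_{00})-R'_{00},\\
Z_{i0}&\equiv(Z_{00},U_i,K_{i0}),&r_{i0}&\equiv H(Z_{i0}|Z_{00})-R'_{i0},\\
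Z_{ii}&\equiv(Z_{i0},X_i,K_{ii}),&r_{ii}&\equiv H(Z_{ii}|Z_{i0})-R'_{ii}.
\end{aligned}$$
All $r_s$ are non-negative.

Let $\mathcal D_j\equiv\{00,10,20,jj\}$. Call $\mathcal T\subset\mathcal D_j$ *closed* if, along with each $s$, it contains every $t\in\mathcal D_j$ for which $Z_s$ is nested in $Z_t$ by these definitions. The nonempty closed sets are
$$\{jj\},\quad\{j0,jj\},\quad\{j'0,jj\},\quad\{10,20,jj\},\quad\mathcal D_j,\quad\{j'0\}.$$
For each of them, $\sum_{s\in\mathcal T}[r_s+R'_s]=H(Z_{\mathcal T}|Z_{\mathcal D_j\setminus\mathcal T})$. For these six sets, the inequality
$$\sum_{s\in\mathcal T}r_s\ge H(Z_{\mathcal T}|Y_j,Z_{\mathcal D_j\setminus\mathcal T})\tag{26}$$
is therefore equivalent to (1)–(5) and (25), respectively. For a general $\mathcal T$, let $\mathcal T^\circ$ be its largest closed subset. Each $Z_s$ with $s\in\mathcal T\setminus\mathcal T^\circ$ is a function of $Z_{\mathcal D_j\setminus\mathcal T}$.

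First, regard these variables as a configuration with no gates, $Z_0=Z_{00}$, and $\mathcal S_i=\{i0<ii\}$. Conditions (10)–(12) hold for $R_0=R'_{00}$ and $R_i=R'_{i0}+R'_{ii}$. A closed set $\mathcal T$ meeting $\mathcal E_j$ is one of the first five, so (D) holds with $\mathcal T'=\mathcal T$. If $\mathcal T$ is not closed, take $\mathcal T'=\{s\}$ with $s\in\mathcal T\setminus\mathcal T^\circ$. Thus $\mathcal R_{\rm JXG}\subset\mathcal R_\times$.

Next, use the primed rates from Section VII-A, which also satisfy (25). Then (26) holds for every $\mathcal T$, since its right side is the same for $\mathcal T$ and $\mathcal T^\circ$. The original rates satisfy
$$R_{00}+r_{00}=H(Z_{00}),\qquad R_{i0}+r_{i0}\le H(Z_{i0}|Z_{00}),$$
$$R_{i0}+R_{ii}+r_{i0}+r_{ii}=H(Z_{ii}|Z_{00}).$$
These imply the five-variable versions of (6) and (7). Hence $\overline{\mathcal R}^0_{\rm CRNG}\subset\mathcal R_{\rm CRNG}$. The two reverse inclusions were recalled in Section III. ∎

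## VIII. Proof of Theorem 3

### A. Achievability

Let $A,B,L_1,L_2$ be independent, with $A,B$ distributed as in (16) and $L_1,L_2$ uniform. Then $W$ is uniform. Take $Z_0$ constant, $r_0=0$, $\mathcal S_1=\{a<l\}$, $\mathcal S_2=\{b<w\}$, and the single gate $(a,b,w)$. Put
$$(Z_a,Z_l,Z_b,Z_w)\equiv(A,L_1,B,L_2),$$
$$(r_a,r_l,r_b,r_w)\equiv\big(H(A|\widetilde A),\ \log q-r,\ H(B|\widetilde B),\ r\big).$$
Conditions (10)–(13) hold for the triple in part 1.

Let $\mathcal D_1\equiv\{0,a,l,w\}$, $\mathcal D_2\equiv\{0,a,b,w\}$, and $\kappa_1(w)=\kappa_2(w)\equiv a$. Then $V_{1,w}=V_{2,w}=W$. We check (D) by taking the first case that applies.

- If $0\in\mathcal T$, take $\mathcal T'=\{0\}$.
- If $a\in\mathcal T$, take $\mathcal T'=\{a\}$. Both decoders have $H(A|Y_j)\le r_a$.
- At Decoder 1, take $\mathcal T'=\mathcal T\subset\{l,w\}$. Since $Y_1$ contains $L_1+W$, the entropy in (14) is zero for a singleton and at most $\log q=r_l+r_w$ for the pair.
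- At Decoder 2, take any singleton in $\mathcal T\subset\{b,w\}$, using $H(B|Y_2)\le r_b$ and $H(W|Y_2)\le r_w$.

The triple is therefore in $\mathcal R_\times$, and it is achievable by Theorem 1.

### B. Converse

For independent $A^k$ and $(B^k,L_2^k)$, define
$$\Delta_k\equiv[k\Gamma_A-I(A^k;\widetilde A^k)]+[k\Gamma_B-I(B^k;\widetilde B^k)]+H(W^k|\widetilde W^k,A^k).\tag{27}$$
All three terms are non-negative.

Consider any distribution as in Section III for $k$ channel uses, and put $U\equiv(U_0,U_2)$. We have
$$H(Y_1^k|U_0)\le H(\widetilde A^k|U_0)+k\log q,$$
$$H(Y_1^k|X_1^k,U)=H(\widetilde A^k|A^k)+H(W^k|A^k,U).$$
Since $A^k$ is independent of $U_2$ given $U_0$, it follows that
$$I(X_1^k,U_2;Y_1^k|U_0)\le k\log q+I(A^k;\widetilde A^k|U)-H(W^k|A^k,U).$$
Next, $(A^k,U_1)$ is independent of $X_2^k$ given $U$, and the component channels have independent noise. Hence
$$\begin{aligned}
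I(X_2^k;Y_2^k|U,U_1)&=I(X_2^k;\widetilde B^k,\widetilde W^k|A^k,U)\\
&\le I(B^k;\widetilde B^k|U)+I(W^k;\widetilde W^k|A^k,U).
\end{aligned}$$
Adding the two bounds gives
$$I(X_1^k,U_2;Y_1^k|U_0)+I(X_2^k;Y_2^k|U_0,U_1,U_2)\le k\Gamma-E[\Delta_k(U)],\tag{28}$$
where $\Delta_k(u)$ is (27) evaluated conditionally on $U=u$.

With constant auxiliary variables, (28) gives $I(X_1^k;Y_1^k)+I(X_2^k;Y_2^k)\le k\Gamma$ for all independent inputs. By Fano's inequality, the sum capacity is at most $\Gamma$. This proves part 1.

### C. Finite-Letter Regions

The left side of (28) is the sum of the right sides of (4) for $i=1$ and (1) for $i=2$. Every point of $\mathcal R^{(k)}_{\rm JXG}$ therefore satisfies
$$R_1+R_2\le\Gamma-\frac1k\min\Delta_k.\tag{29}$$
The minimum is over the distributions of $A^k$ and $(B^k,L_2^k)$. It is attained by continuity and compactness.

**Lemma 4.** Under the assumptions of part 2, if the first and third terms of (27) vanish, then $B^k$ is constant.

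*Proof:* Any two values of $W^k$ share a possible output. Since the third term vanishes, $W^k$ is a function of $A^k$. By independence, $L_2^k+x*B^k$ is constant for each $x$ in the support of $A^k$.

Since the first term vanishes and $I(A^k;\widetilde A^k)\le\sum_tI(A_t;\widetilde A_t)$, every $I(A_t;\widetilde A_t)$ equals $\Gamma_A>0$. For each $t$, the support therefore contains $x,x'$ with $x_t\ne x'_t$. Subtraction shows that $(x_t-x'_t)B_t$ is constant. ∎

If $\Delta_k=0$, Lemma 4 makes the second term of (27) equal to $k\Gamma_B>0$, a contradiction. Thus $\min\Delta_k>0$, which proves part 2.

### D. Erasure Channels

Put $\ell\equiv\log q$. In part 3, $\Gamma_A=\Gamma_B=\ell/4$, $\Gamma_W=2\ell/3$, and $\gamma\le1/6$. Thus (16) holds and $\Gamma=3\ell/2$. By (29), it remains to show that $\Delta_k\ge3^{-k}\ell/2$.

Let $A,B,L_2,W$ now denote the first coordinates of the sequences. All of $W^k$ is erased with probability $3^{-k}$, so
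$$\Delta_k\ge\tfrac14[\ell-H(A)]+\tfrac14[\ell-H(B)]+3^{-k}H(W|A).$$
Let $p$ be the largest probability of a value of $A$, and put $\beta\equiv\min\{1/2,1-p\}$. We claim that $H(W|A)\ge\beta H(B)$.

To see this, put $\eta(x)\equiv H(L_2+xB)$, so that $H(W|A)=E[\eta(A)]$. For $x\ne x'$, we have $\eta(x)+\eta(x')\ge H(B)$. Let $x_0$ minimize $\eta$, and let $p_0\equiv\Pr(A=x_0)$. The claim is clear if $\eta(x_0)\ge H(B)/2$. Otherwise,
$$H(W|A)\ge p_0\eta(x_0)+(1-p_0)[H(B)-\eta(x_0)].$$
This bound is affine in $\eta(x_0)\in[0,H(B)/2]$ and is at least $\beta H(B)$ at both endpoints, which proves the claim.

Since $3^{-k}\beta\le1/4$, we obtain
$$\Delta_k\ge\tfrac14[\ell-H(A)]+3^{-k}\beta\ell.$$
This suffices when $p\le1/2$. When $p>1/2$, the bound $H(A)\le1+(1-p)\ell$ gives
$$\Delta_k\ge\tfrac14[p\ell-1]+3^{-k}(1-p)\ell.$$
The right side is affine in $p$. Since $\ell\ge3$, it is at least $3^{-k}\ell/2$ at both $p=1/2$ and $p=1$. ∎

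**Remark 1.** Markov inputs were proposed in [13], and finite-state encoders underlie [15]. Under the assumptions of part 2, a bounded number of states also leaves a gap. Let $X_2^n$ be independent of $X_1^n$ and be emitted by a hidden Markov source with at most $\sigma$ states. Choose $k$ with $k\Gamma_B>2\log\sigma$, and cut time into blocks of length $k$.

Given the boundary states, the blocks of $X_2^n$ are independent. Hence $\Delta_n$ is at least the sum over full blocks of (27), with the third term also conditioned on the block's two boundary states. If a summand vanished, Lemma 4 would make $B^k$ a function of those states, giving $k\Gamma_B\le2\log\sigma$. By compactness, every summand is at least some $\delta>0$ that depends only on the channel, $\sigma$, and $k$. Then (28) gives
$$I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)\le n\Gamma-\lfloor n/k\rfloor\delta.$$

## IX. Concluding Remarks

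The additional variables of [11] leave the Han–Kobayashi region unchanged, whereas a multiplicative relation between the two encoders' hash functions can enlarge it. We do not claim that $\mathcal R_\times$ contains $\mathcal R^{(k)}_{\rm JXG}$ for every channel, although $\mathcal R_\times^{(k)}$ does by Theorem 2. The following questions remain open.

1. Can the number and the alphabets of the auxiliary variables in $\mathcal R_\times$ be bounded?
2. Can the term $\gamma\log q$ in (13) be reduced?
3. Can gates be realized with sparse matrices or with efficient decoding? Lemma 1 provides neither.
4. What is the entire capacity region of (15)?

## Appendix: Proof of Lemma 1

We use the following standard facts [16, Chapters 1 and 5].

- The Riemann–Roch space of a divisor $G$ satisfies $\dim\mathcal L(G)\ge\deg G+1-g$.
- Every degree has the same finite number $h$ of divisor classes. Each class has a representative avoiding any prescribed finite set of places.
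- For $0<\tau<1/q$, the generating function of the effective divisors is
$$\zeta(\tau)\equiv\sum_{D\ge0}\tau^{\deg D}=\prod_P\frac1{1-\tau^{\deg P}}=\frac{\prod_{\nu=1}^{2g}(1-\omega_\nu\tau)}{(1-\tau)(1-q\tau)}.$$
Here $|\omega_\nu|=\sqrt q$ by the Hasse–Weil theorem, and $\prod_\nu(1-\omega_\nu/q)=hq^{-g}$ by the functional equation.

Fix distinct rational places $P_1,\dots,P_n,P_\infty$, and write $\operatorname{ev}(\varphi)\equiv(\varphi(P_1),\dots,\varphi(P_n))$.

**Lemma 5.** Let $m\ge0$ and $d\equiv n+g-1-m$. Let $G$ be a random divisor avoiding $P_1,\dots,P_n$ whose class is uniform among the classes of degree $d$. Let $u$ be independent of $G$ and uniform on $(\mathbb F_q^\times)^n$. Then, for every $x\in\mathbb F_q^n$, the expected number of nonzero $\varphi\in\mathcal L(G)$ with $u*\operatorname{ev}(\varphi)=x$ is at most $\alpha q^{-m}$.

*Proof:* Let $x$ have Hamming weight $j$. Let $N$ count the effective divisors of degree $d$ that contain $P_t$ exactly when $x_t=0$, for $1\le t\le n$.

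The map $\varphi\mapsto G+\operatorname{div}\varphi$ is $(q-1)$-to-one from $\mathcal L(G)\setminus\{0\}$ onto the effective divisors in the class of $G$. The image of $\varphi$ contains $P_t$ exactly when $\varphi(P_t)=0$. A function with the same zero pattern as $x$ satisfies $u*\operatorname{ev}(\varphi)=x$ with probability $(q-1)^{-j}$. The expectation is therefore $(q-1)^{1-j}N/h$.

Imposing the zero pattern changes the Euler factor at $P_t$ to $\tau/(1-\tau)$ when $x_t=0$, and to $1$ otherwise. The resulting series has non-negative coefficients, so
$$N\tau^d\le\zeta(\tau)\,\tau^{n-j}(1-\tau)^j.$$
Thus the expectation is at most
$$\frac{(q-1)\zeta(\tau)}h\cdot\tau^{n-d}\cdot\left[\frac{1-\tau}{(q-1)\tau}\right]^j.\tag{30}$$

Choose $\tau\equiv n/[(n+1)q]$. Since $q\ge4$, we have $|1-\omega_\nu/q|\ge q^{-1/2}$, and hence
$$|1-\omega_\nu\tau|\le|1-\omega_\nu/q|+\frac{q^{-1/2}}{n+1}\le e^{1/n}|1-\omega_\nu/q|.$$
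Also $1-q\tau=1/(n+1)$ and $(q-1)/(1-\tau)\le q$. The three factors of (30) are bounded as follows.

- The first is at most $(n+1)e^{2g/n}q^{1-g}$.
- The second is at most $q^{d-n}e^{g/n}$, because $d-n\le g$.
- The third equals $\big[1+\frac q{n(q-1)}\big]^j$, which is at most $e^2$.

The product of these bounds is $\alpha q^{-m}$. ∎

We now prove Lemma 1. Put $d_s\equiv n+g-1-m_s$. For $s\in\{a,b\}$, choose $G_s$ uniformly from fixed representatives of the classes of degree $d_s$ that avoid $P_1,\dots,P_n$. Choose $u_s$ uniformly from $(\mathbb F_q^\times)^n$. These four choices are independent. Define
$$G_w\equiv G_a+G_b+(d_w-d_a-d_b)P_\infty,\qquad u_w\equiv u_a*u_b,$$
$$\Lambda_s\equiv\{u_s*\operatorname{ev}(\varphi):\varphi\in\mathcal L(G_s)\}\quad\text{for }s\in\{a,b,w\}.$$

By assumption, $d_w-d_a-d_b=m_a+m_b-m_w-n-g+1\ge0$. The product of a function in $\mathcal L(G_a)$ and one in $\mathcal L(G_b)$ therefore lies in $\mathcal L(G_w)$. This proves property 1.

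Each pair $(G_s,u_s)$ satisfies the hypothesis of Lemma 5, and the pairs for $a$ and $b$ are independent. The pair $(G_w,u_w)$ still satisfies that hypothesis conditionally on either $(G_a,u_a)$ or $(G_b,u_b)$. This proves property 2.

Finally, Lemma 5 with $x=0$ shows that evaluation on $\mathcal L(G_s)$ is injective except with probability at most $\alpha q^{-m_s}$. When it is injective, $\dim\Lambda_s\ge d_s+1-g=n-m_s$. This proves property 3. ∎

## References

[1] D. Beaver, "Efficient multiparty protocols using circuit randomization," *Proc. CRYPTO '91*, pp. 420–432.

[2] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *Proc. CRYPTO 2006*, pp. 521–536.

[3] H. F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inform. Theory*, vol. 54, no. 7, pp. 3188–3195, 2008.

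[4] D. V. Chudnovsky and G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity*, vol. 4, pp. 285–316, 1988.

[5] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inform. Theory*, vol. 28, no. 2, pp. 343–346, 1982.

[6] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound," *Invent. Math.*, vol. 121, pp. 211–222, 1995.

[7] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inform. Theory*, vol. 27, no. 1, pp. 49–60, 1981.

[8] J. Jiang, Y. Xin, and H. K. Garg, "Interference channels with common information," *IEEE Trans. Inform. Theory*, vol. 54, no. 1, pp. 171–187, 2008.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inform. Theory*, vol. 25, no. 2, pp. 219–221, 1979.

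[10] J. Muramatsu, "Channel coding and lossy source coding using a generator of constrained random numbers," *IEEE Trans. Inform. Theory*, vol. 60, no. 5, pp. 2667–2686, 2014.

[11] J. Muramatsu, "On the achievability of interference channel coding," arXiv:2201.10756, 2022.

[12] J. Muramatsu, "Channel codes for relayless networks with general message access structure," arXiv:2206.00792, 2022.

[13] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," *Proc. IEEE Int. Symp. Inform. Theory*, 2015, pp. 2416–2420; arXiv:1502.02589.

[14] A. Padakandla, A. G. Sahebi, and S. S. Pradhan, "An achievable rate region for the three-user interference channel based on coset codes," *IEEE Trans. Inform. Theory*, vol. 62, no. 3, pp. 1250–1279, 2016.

[15] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

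[16] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.

[17] S. G. Vlăduţ, "An exhaustion bound for algebraic-geometric 'modular' codes," *Problems Inform. Transmission*, vol. 23, no. 1, 1987.

[18] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inform. Theory*, vol. 60, no. 11, pp. 6760–6786, 2014.
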